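# A Short Proof of the Law of Iterated Logarithm and of Strong Selection Consistency in Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian (2010) proved that the maximum likelihood estimator in a correct Poisson regression model has the exact almost sure rate $\sqrt{n^{-1}\log\log n}$. The theorem assumes a fixed design, a Fisher information with all eigenvalues of order $n$, and four growth conditions on the covariates. We give a short proof that quotes neither a law of iterated logarithm nor an estimate of Poisson tails. The first moment of the likelihood ratio gives the upper bound, and its second moment gives the lower bound. Only one of the growth conditions is needed, namely $\max_{k\le n}\|\mathbf x_k\|=o(\sqrt{n/\log\log n})$. Under these weaker assumptions, BIC and the stochastic complexity criterion are strongly consistent when the true model is among the candidates.

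**Mathematics Subject Classifications:** 62F12, 62J12, 60F15

**Key Words and Phrases:** Law of iterated logarithm; Poisson regression; Likelihood ratio; Model selection; Strong consistency

## 1. Introduction

A penalised likelihood criterion can discard the redundant variables of a regression only if its penalty outgrows the gain in likelihood that they produce by chance. A law of iterated logarithm (LIL) for the maximum likelihood estimator (MLE) controls this gain. For Poisson regression with possibly unbounded fixed covariates, such a law and its consequences for model selection are due to Qian [12].

Binomial responses were treated earlier by Qian and Wu [14]. Yang, Song and Zhang [17] cover other generalized linear models and dependent responses, but assume bounded covariates. For iterated logarithm laws and strong representations of general M-estimators, see [6, 7, 10].

The proof in [12] has three stages. Bohman's normal and gamma bounds for Poisson probabilities [2] are used to bring the score under Kolmogorov's LIL. A convexity argument with an auxiliary slowly diverging sequence then bounds the MLE from above. Finally, a perturbed parameter is constructed to obtain the lower bound by contradiction. Quoting an LIL for unbounded summands could shorten the first stage, but would leave the work inside the quoted theorem.

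Our starting point is that the theorem does not specify its limiting constant, so only the order of the score matters. We obtain this order from the first two moments of the likelihood ratio, both of which are explicit. One convexity inequality then serves correct and wrong models alike. The only probability theorems used are the maximal inequality for nonnegative martingales, the Borel–Cantelli lemmas and the zero–one law. Three of the six hypotheses of the LIL in [12] become unnecessary.

The individual devices are known. Geometric blocks are classical [9]. Exponential martingales give iterated logarithm upper bounds in [4], and are combined with convexity for M-estimators in [15]. The second moment inequality is that of Paley and Zygmund [11], and applying it to an exponential is a familiar way to bound tails from below; see [18]. Our use of convexity follows [8, 12], the expansion of the likelihood equation is standard [5], and Hessian comparisons like (5) below appear in [1]. The contribution here is their combination into a short, complete proof.

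Section 2 fixes the framework. Section 3 states the four theorems, numbered as in [12], and deduces the fourth from the others. Section 4 proves the first three, and Section 5 discusses the scope of the argument. The appendix gives an example showing that AIC can fail to be strongly consistent, and that the limiting constant must be allowed to depend on the model.

## 2. The Poisson Regression Model and Selection Criteria

Let $p$ be fixed and let $\mathbf x_1,\mathbf x_2,\ldots\in\mathbb R^p$ be deterministic. The responses $y_k$ are independent Poisson variables with means $\mu_k=e^{\mathbf x_k^t\beta_0}$. Up to a term free of $\beta$, the log-likelihood and its negative Hessian are

$$\ell_n(\beta)=\sum_{k=1}^n\{y_k\mathbf x_k^t\beta-e^{\mathbf x_k^t\beta}\},\qquad I_n(\beta)=\sum_{k=1}^n e^{\mathbf x_k^t\beta}\mathbf x_k\mathbf x_k^t. \tag{1}$$

We write $I_n=I_n(\beta_0)$.

A *model* is a nonempty set $\alpha\subseteq\{1,\ldots,p\}$, of size $p_\alpha$. Its MLE $\hat\beta(\alpha)\in\mathbb R^p$ maximises $\ell_n$ over the vectors vanishing outside $\alpha$. A subscript $\alpha$ on a vector or matrix denotes the corresponding subvector or principal submatrix. Put $\alpha_0=\{i:\beta_{0i}\ne0\}$. A model is *correct* if it contains $\alpha_0$, and *wrong* otherwise.

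For selection we fix a list of candidate models, for instance all those with an intercept. As in [12], we then assume that $\alpha_0$ is nonempty and is on the list. A criterion chooses a candidate minimising

$$S_n(\alpha)=-\ell_n(\hat\beta(\alpha))+C_n(\alpha). \tag{2}$$

The penalty $C_n(\alpha)$ is $p_\alpha$ for AIC and $\frac12p_\alpha\log n$ for BIC. For the stochastic complexity criterion (SCC) [13] it is

$$C_n(\alpha)=\tfrac12\log\det I_{n,\alpha}(\hat\beta(\alpha))+\sum_{i\in\alpha\setminus\{\min\alpha\}}\log\big(|\hat\beta(\alpha)_i|+\varepsilon n^{-1/4}\big), \tag{3}$$

where $\varepsilon>0$ is a constant. A criterion is *strongly consistent* if almost surely it chooses $\alpha_0$ for all large $n$. In the terminology of [12], it is *consistent* if almost surely it chooses only correct models for all large $n$.

## 3. Conditions and Main Results

Let $\lambda_1$ and $\lambda_p$ denote the smallest and largest eigenvalues, and $\|\cdot\|$ the Euclidean norm. Define

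$$\xi_n^2=\max_{k\le n}\mathbf x_k^tI_n^{-1}\mathbf x_k,\qquad \Lambda_n(\rho)=\lambda_1\Big\{\sum_{k=1}^n\mu_ke^{-\rho\|\mathbf x_k\|}\mathbf x_k\mathbf x_k^t\Big\}.$$

When $\alpha_0$ is nonempty, put $b=\frac12\min_{i\in\alpha_0}|\beta_{0i}|$. Every wrong model then has $\|\hat\beta(\alpha)-\beta_0\|\ge2b$.

We keep the labels of [12]. In the following conditions $b_0,\ldots,b_3$ are positive constants, and the inequalities are required for large $n$.

**(C.1)** $\lambda_1\{I_n\}\to\infty$ and $\lambda_p\{I_n\}\le b_0\lambda_1\{I_n\}$.

**(C.2)** $b_1n\le\lambda_p\{I_n\}\le b_2n$.

**(C.3)** $\xi_n\sqrt{\log\log\lambda_p\{I_n\}}\to0$.

**(C.7)** $\Lambda_n(2b)\ge b_3n$.

Conditions (C.4)–(C.6) of [12] impose further decay on $\xi_n$ and on $\max_{k\le n}\mu_k\mathbf x_k^tI_n^{-1}\mathbf x_k$. We do not assume them.

Set $a=b_1/b_0$ and, for $n\ge3$,

$$r_n=\sqrt{n^{-1}\log\log n},\qquad \phi_n=nr_n=\sqrt{n\log\log n},\qquad m_n=\max_{k\le n}\|\mathbf x_k\|.$$

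Under (C.1) and (C.2) we have $an\xi_n^2\le m_n^2\le b_2n\xi_n^2$. Thus (C.1)–(C.3) amount to

$$an\|u\|^2\le u^tI_nu\le b_2n\|u\|^2\quad(u\in\mathbb R^p,\ n\text{ large}),\qquad m_nr_n\to0. \tag{4}$$

Termwise comparison in (1) also gives, in the positive semidefinite order,

$$e^{-m_n\|u\|}I_n\le I_n(\beta_0+u)\le e^{m_n\|u\|}I_n. \tag{5}$$

In almost sure statements, implied constants and the meaning of "large $n$" may depend on the sample path.

**Theorem 1.** *Assume (C.1)–(C.3). Almost surely, every model has a unique MLE for all large $n$. For each correct model $\alpha$ there is a nonrandom $d_\alpha\in(0,\infty)$ such that*

$$\limsup_{n\to\infty}\frac{\|\hat\beta(\alpha)-\beta_0\|}{\sqrt{n^{-1}\log\log n}}=d_\alpha\quad\text{a.s.} \tag{6}$$

*In particular, $\|\hat\beta(\alpha)-\beta_0\|=O(\sqrt{n^{-1}\log\log n})$ a.s.*

The wording in [12] introduces the constant before the model. Read literally, as one constant common to all correct models, that statement is false; see the appendix. We therefore read it as (6).

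**Theorem 2.** *Assume (C.1)–(C.3). Each correct model $\alpha$ satisfies*

$$0\le\ell_n(\hat\beta(\alpha))-\ell_n(\beta_0)=O(\log\log n)\quad\text{a.s.} \tag{7}$$

**Theorem 3.** *Assume (C.1)–(C.3), and let $\alpha$ be a wrong model. Almost surely, for all large $n$,*

$$\ell_n(\hat\beta(\alpha))-\ell_n(\beta_0)\le-\phi_n\|\hat\beta(\alpha)-\beta_0\|\le-2b\phi_n. \tag{8}$$

*If (C.7) also holds, then*

$$\limsup_{n\to\infty}n^{-1}\{\ell_n(\hat\beta(\alpha))-\ell_n(\beta_0)\}\le-2b^2b_3<0\quad\text{a.s.} \tag{9}$$

Theorem 2 limits the gain from redundant variables, and Theorem 3 gives the cost of omitting a relevant one. Comparing these with the penalty gives the selection result.

**Theorem 4.** *Assume (C.1)–(C.3), and let $\alpha_0$ be a candidate model.*

*(i) BIC and SCC are strongly consistent. AIC is consistent, but need not be strongly consistent.*

*(ii) Suppose (C.7) also holds. A criterion (2) is strongly consistent if, almost surely, $C_n(\alpha)=o(n)$ for every candidate and $\{C_n(\alpha)-C_n(\alpha_0)\}/\log\log n\to\infty$ for every correct candidate $\alpha\ne\alpha_0$.*

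*Proof.* Since $\ell_n(\hat\beta(\alpha_0))\ge\ell_n(\beta_0)$,

$$S_n(\alpha)-S_n(\alpha_0)\ge\{\ell_n(\beta_0)-\ell_n(\hat\beta(\alpha))\}+\{C_n(\alpha)-C_n(\alpha_0)\}. \tag{10}$$

There are finitely many candidates. Hence (7) and (9) give (ii), while (7) and (8) give the strong consistency of BIC and the consistency of AIC. The appendix shows that AIC need not be strongly consistent.

For SCC, write $\hat u=\hat\beta(\alpha)-\beta_0$. By (4) and (5), the first term of (3) is $\frac12p_\alpha\log n+O(1+m_n\|\hat u\|)$. Each term of the sum in (3) is at least $\log\varepsilon-\frac14\log n$.

If $\alpha$ is correct, Theorem 1 shows that $m_n\|\hat u\|\to0$ and that the terms with $i\in\alpha_0$ are bounded. So $C_n(\alpha_0)=\frac12p_{\alpha_0}\log n+O(1)$, and

$$C_n(\alpha)-C_n(\alpha_0)\ge\tfrac14(p_\alpha-p_{\alpha_0})\log n-O(1).$$

By (7), the right side of (10) tends to infinity when $\alpha\neq\alpha_0$.

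If $\alpha$ is wrong, then $C_n(\alpha)-C_n(\alpha_0)\ge-O(\log n+m_n\|\hat u\|)$. This bound is $o(\phi_n\|\hat u\|)$, because $\|\hat u\|\ge2b$ and $m_n=o(\phi_n)$. By (8), the right side of (10) again tends to infinity. ∎

## 4. Proof of the Results

We assume (4) throughout. The log-likelihood ratio is

$$L_n(u):=\ell_n(\beta_0+u)-\ell_n(\beta_0)=u^tU_n-R_n(u), \tag{11}$$

where

$$U_n=\sum_{k=1}^n(y_k-\mu_k)\mathbf x_k,\qquad R_n(u)=\sum_{k=1}^n\mu_k\big(e^{\mathbf x_k^tu}-1-\mathbf x_k^tu\big).$$

Empty sums are zero. The function $R_n$ is deterministic, nonnegative, convex in $u$ and nondecreasing in $n$. By Taylor's formula, $e^z-1-z$ lies between $\frac12e^{-|z|}z^2$ and $\frac12e^{|z|}z^2$. Hence, for $0\le l<n$,

$$\tfrac12e^{-m_n\|u\|}\,u^t(I_n-I_l)u\le R_n(u)-R_l(u)\le\tfrac12e^{m_n\|u\|}\,u^t(I_n-I_l)u. \tag{12}$$

The Poisson identity $Ee^{z(y_k-\mu_k)}=\exp\{\mu_k(e^z-1-z)\}$ gives

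$$E\exp\{u^t(U_n-U_l)\}=\exp\{R_n(u)-R_l(u)\}. \tag{13}$$

For fixed $u$, the likelihood ratio $e^{L_n(u)}$ is therefore a product of independent factors of mean one, and so a martingale. Recall Ville's inequality [16]: a nonnegative martingale $(W_n)$ of mean one satisfies $P(\max_{n\le N}W_n\ge K)\le1/K$ for every $K>0$. The Borel–Cantelli lemmas and Kolmogorov's zero–one law are used in their textbook forms [3].

**Lemma 1.** *For every unit vector $v\in\mathbb R^p$,*

$$0<\limsup_{n\to\infty}|v^tU_n|/\phi_n<\infty\quad\text{a.s.}$$

*Proof.* Fix an integer $q>b_2/a\ge1$, put $c=1/(2\sqrt{b_2})$, and for large $j$ define

$$n_j=q^j,\qquad h_j=\log\log n_j=\log(j\log q),\qquad u_j=c\,r_{n_j}v,\qquad D_j=R_{n_j}-R_{n_{j-1}}.$$

Then $n_j\|u_j\|^2=c^2h_j$, and $\exp(2m_{n_j}\|u_j\|)\le2$ for large $j$. So (4) and (12) give

$$R_{n_j}(u_j)\le h_j,\qquad R_{n_j}(2u_j)\le h_j,\qquad D_j(u_j)\ge\kappa h_j, \tag{14}$$

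where $\kappa=\frac14c^2(a-b_2/q)>0$.

*Upper bound.* By Ville's inequality,

$$P\Big(\max_{n\le n_j}L_n(u_j)\ge2h_j\Big)\le e^{-2h_j}=(j\log q)^{-2}.$$

These probabilities are summable. Hence almost surely, for all large $j$ and all $n\le n_j$,

$$u_j^tU_n=L_n(u_j)+R_n(u_j)\le3h_j,\qquad\text{that is,}\qquad v^tU_n\le3\phi_{n_j}/c.$$

For $n_{j-1}<n\le n_j$ we have $\phi_{n_j}/\phi_n\le\phi_{n_j}/\phi_{n_{j-1}}\to\sqrt q$. Applying the same argument to $-v$ gives $|v^tU_n|=O(\phi_n)$ a.s.

*Lower bound.* The likelihood ratios of the successive blocks,

$$Z_j=\exp\{u_j^t(U_{n_j}-U_{n_{j-1}})-D_j(u_j)\},$$

are independent. By (13), (14) and $0\le D_j\le R_{n_j}$,

$$EZ_j=1,\qquad EZ_j^2=\exp\{D_j(2u_j)-2D_j(u_j)\}\le e^{h_j}=j\log q.$$

The Cauchy–Schwarz inequality gives

$$\tfrac12\le E\big[Z_j\mathbf 1\{Z_j\ge\tfrac12\}\big]\le\big\{EZ_j^2\;P(Z_j\ge\tfrac12)\big\}^{1/2}.$$

Thus $P(Z_j\ge\frac12)\ge1/(4j\log q)$, and these probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely $Z_j\ge\frac12$ for infinitely many $j$. For all large such $j$,

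$$u_j^t(U_{n_j}-U_{n_{j-1}})\ge\kappa h_j-\log2\ge\tfrac12\kappa h_j,$$

that is, $v^t(U_{n_j}-U_{n_{j-1}})\ge\kappa\phi_{n_j}/(2c)$. On such a sample path, $v^tU_n/\phi_n$ cannot tend to zero. ∎

**Lemma 2.** *If $\|u\|\ge\rho>0$, then*

$$L_n(u)\le\|u\|\big\{\|U_n\|-\tfrac12\rho\Lambda_n(\rho)\big\}. \tag{15}$$

*Proof.* Let $w=\rho u/\|u\|$. The Taylor bound gives

$$R_n(w)\ge\tfrac12\sum_{k\le n}\mu_ke^{-\rho\|\mathbf x_k\|}(\mathbf x_k^tw)^2\ge\tfrac12\rho^2\Lambda_n(\rho).$$

Since $R_n$ is convex and $R_n(0)=0$, we have $R_n(u)\ge(\|u\|/\rho)R_n(w)$. Substitute this in (11). ∎

*Proof. (Theorem 1)* Fix a sample path on which Lemma 1 holds for the $p$ coordinate vectors. Choose $M$ with $\frac12aM>1+\limsup\|U_n\|/\phi_n$. By (4), for large $n$,

$$\Lambda_n(Mr_n)\ge e^{-Mm_nr_n}an=(1+o(1))an.$$

Lemma 2 with $\rho=Mr_n$ therefore shows that, for large $n$,

$$L_n(u)\le-\phi_n\|u\|\qquad\text{whenever }\|u\|\ge Mr_n. \tag{16}$$

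So $\ell_n$ tends to $-\infty$ at infinity. It is strictly concave by (4) and (5), and hence every model has a unique MLE.

Let $\alpha$ be correct and put $\hat u=\hat\beta(\alpha)-\beta_0$, which vanishes outside $\alpha$. Since $L_n(\hat u)\ge L_n(0)=0$, (16) forces $\|\hat u\|<Mr_n$. The likelihood equation of the model reads

$$U_{n,\alpha}=\bar I_{n,\alpha}\hat u_\alpha,\qquad \bar I_n=\int_0^1I_n(\beta_0+\theta\hat u)\,d\theta.$$

As $m_n\|\hat u\|\to0$, (4) and (5) give $\bar I_n-I_n=o(n)$ in operator norm. The eigenvalues of $I_{n,\alpha}$ lie in $[an,b_2n]$, so

$$\hat u_\alpha=I_{n,\alpha}^{-1}U_{n,\alpha}+o(r_n). \tag{17}$$

The upper limit in (6) thus equals

$$d_\alpha:=\limsup_{n\to\infty}\|I_{n,\alpha}^{-1}U_{n,\alpha}\|/r_n.$$

This lies between $1/b_2$ and $1/a$ times $\limsup\|U_{n,\alpha}\|/\phi_n$, so it is positive and finite by Lemma 1.

Finally, for fixed $l$ we have $\|I_{n,\alpha}^{-1}U_{l,\alpha}\|/r_n=O(1/\phi_n)\to0$. Replacing $U_n$ by $U_n-U_l$ therefore leaves $d_\alpha$ unchanged. So $d_\alpha$ is a tail random variable of the independent sequence $(y_k)$, and by the zero–one law it is almost surely constant. ∎

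*Proof. (Theorem 2)* Put $\hat u=\hat\beta(\alpha)-\beta_0$. Since $R_n\ge0$, Theorem 1 and Lemma 1 give

$$0\le L_n(\hat u)\le\|\hat u\|\,\|U_n\|=O(r_n\phi_n)=O(\log\log n)\quad\text{a.s.}\qquad∎$$

*Proof. (Theorem 3)* Here $\hat u=\hat\beta(\alpha)-\beta_0$ has norm at least $2b$, which exceeds $Mr_n$ for large $n$. So (16) gives (8). Under (C.7), Lemma 2 with $\rho=2b$ gives

$$L_n(\hat u)\le\|\hat u\|\,(\|U_n\|-bb_3n).$$

Since $\|U_n\|=o(n)$ a.s. by Lemma 1, and $\|\hat u\|\ge2b$, (9) follows. ∎

## 5. Discussion

In [12], conditions (C.4)–(C.6) serve to bound the individual summands of the score, as Kolmogorov's LIL requires. The identity (13) is exact for whole blocks, so no such bound is needed here.

Removing these conditions admits new designs. Take $\beta_0=(1,0)^t$ and $\mathbf x_k=(1,z_k)^t$, where $z_k=\sqrt{k/\log k}$ for $k=2,4,8,\ldots$ and $z_k=(-1)^k$ otherwise. Then $I_n/n$ tends to $e$ times the identity matrix, and $\xi_n$ has exact order $(\log n)^{-1/2}$. Conditions (C.1)–(C.3) and (C.7) hold, while each of (C.4)–(C.6) fails.

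Lemma 1 gives only the order of the score. It does not recover the sharp constant in the auxiliary Lemma 4 of [12], and none of the four theorems requires that constant. As in [12], the value of $d_\alpha$ is left undetermined.

## Appendix

Fix $s>0$ and take $\beta_0=(1,0)^t$ and $\mathbf x_k=(1,s(-1)^k)^t$. The candidates are $\alpha_0=\{1\}$ and $\alpha_1=\{1,2\}$. Whatever the value of $s$, the responses are independent Poisson variables of mean $e$. The covariates are bounded and $I_n/n\to\operatorname{diag}(e,es^2)$, so all seven conditions of [12] hold.

The second coordinate of $U_n$ is $sT_n$, where $T_n=\sum_{k\le n}(-1)^k(y_k-e)$. By Lemma 1 and the zero–one law, $\limsup|T_n|/\phi_n$ is almost surely a constant $\tau>0$. This constant does not depend on $s$.

*The constant in (6) depends on the model.* By (17),

$$\hat\beta(\alpha_1)_2=\frac{T_n}{esn}+o(r_n)\quad\text{a.s.},$$

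so $d_{\alpha_1}\ge\tau/(es)$. The finite constant $d_{\alpha_0}$ does not depend on $s$. Hence $d_{\alpha_1}>d_{\alpha_0}$ when $s$ is small.

*AIC is not strongly consistent.* By (11), (12) and (17), both models satisfy

$$\ell_n(\hat\beta(\alpha))-\ell_n(\beta_0)=\tfrac12U_{n,\alpha}^tI_{n,\alpha}^{-1}U_{n,\alpha}+o(\log\log n)\quad\text{a.s.}$$

Subtracting the two expansions gives

$$\ell_n(\hat\beta(\alpha_1))-\ell_n(\hat\beta(\alpha_0))=\frac{T_n^2}{2en}+o(\log\log n)\quad\text{a.s.}$$

After division by $\log\log n$, this difference has upper limit $\tau^2/(2e)>0$. The two AIC penalties differ by $1$, so almost surely AIC chooses $\alpha_1$ for infinitely many $n$. ∎
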